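# Capital Injections against Expected Shortfall: The Critical Level under a Fixed Cost and a Single Exit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor injects capital into a firm whose liquidity follows a geometric jump-diffusion, and recovers it only by exiting once, no later than time $T$. Each injection costs a fixed fee $\kappa$, and there is no proportional cost. The investor has a budget $Y$ and at most $n\le\infty$ injections. The Expected Shortfall of the net gain can be made negative exactly at the levels above a critical level $\alpha^*$, whose asymptotics we determine. Put $N=\log(Y/\kappa)$ and $\nu=n\tanh(N/2n)$. Assume that the volatility $\sigma$ is positive, that the drift $\mu$ exceeds the ruin intensity $h$, and that upward jumps have finite variation and finite mean. Let $\min(n,N)\to\infty$. If $h=0$, then $\log(1/\alpha^*)\sim(\mu/\sigma)\sqrt{3T\nu}$. If $h>0$ and there are no upward jumps, then $\alpha^*-h/\mu\sim 4h(\mu-h)\sigma^2/(3\mu^3\nu)$. For $h=0$ and $n=\infty$, allowing partial withdrawals changes $\sqrt{3TN/2}$ to $\sqrt{2TN}$. In that case, for large $N$, the game between the investor and the adverse market has no value on an interval of levels.

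## 1 Introduction

An investor whose stake in a firm has lost value can respond by injecting more capital. A larger stake needs a smaller recovery to break even, so repeated injections exchange a likely small loss for an unlikely large one. Mguni [Mg] studies an investor who injects capital at a fixed cost and times a single exit so as to minimise a coherent measure of risk. We ask how far the injections can be used to defeat the risk measure itself.

We take the risk measure to be Expected Shortfall at level $\alpha$, applied to the net gain. Staying out has risk zero. A strategy with negative risk gains money on average even over its worst $\alpha$-fraction of outcomes. Such a strategy exists exactly when $\alpha$ exceeds a critical level $\alpha^*$.

Three features restrain the investor. The fee prevents the first stake from being too small, the budget prevents the last from being too large, and the position cannot be reduced without exiting. We compute their joint effect when the ratio of budget to fee and the permitted number $n$ of injections are both large. To leading order, these two resources enter only through
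$$
\nu=n\tanh\frac{N}{2n},\qquad N=\log\frac{\text{budget}}{\text{fee}} .
$$
If the firm cannot jump to ruin, $\alpha^*$ decays exponentially in $\sqrt\nu$. If it can, and there are no upward jumps, $\alpha^*$ has a positive limit which it approaches at rate $1/\nu$. We find the sharp constant in both cases.

### Theoretical Background

A coherent risk measure [ADEH] is a worst-case expectation over a family of measures. Minimising it is therefore a game against an adverse market that selects the measure. When the attainable gains form a convex set, the usual way to rule out negative risk is to exhibit one measure in the family under which no strategy is profitable.

With a fixed fee and a single exit the attainable gains are not convex, and we show that such a measure need not exist. We work instead with sub- and supermartingales. They are built from perturbed test functions, in the spirit of [Ev], that resolve a thin layer in which the investor is close to breaking even.

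### Organisation

In Sec. 2 we describe the investment problem, and in Sec. 3 we discuss related work. Sec. 4 sets up the game and Sec. 5 states the results. We treat the problem without ruin in Sec. 6, the problem with ruin in Sec. 7, and partial withdrawals in Sec. 8. Sec. 9 contains examples.

## 2 Investment Problem

### Description of The Problem

All amounts are discounted, and the horizon $T\in(0,\infty)$ is fixed. We work on a filtered probability space satisfying the usual conditions. It carries a Brownian motion $B$ and an independent Poisson random measure $J$, both relative to the filtration. The measure $J$ has intensity $dt\,\Pi(dz)$, with $z\in[-1,\infty)\setminus\{0\}$, and $\tilde J$ denotes its compensated version. One unit of capital placed in the firm at time $0$ is worth $S_t$, where $S_0=1$ and
$$
dS_t=S_{t-}\Big(\mu\,dt+\sigma\,dB_t+\int_{(-1,0)}z\,\tilde J(dt,dz)+\int_{\{-1\}\cup(0,\infty)}z\,J(dt,dz)\Big).\tag{1}
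$$
The first jump of size $-1$ is the *ruin time* $\zeta$. Its intensity is $h=\Pi(\{-1\})$. Thus $\mu$ is the mean return when ruin and upward jumps are left out.

A strategy consists of an exit time $\rho\le T$, injection times $\tau_1\le\tau_2\le\dots$ and amounts $\xi_j>0$. The times are stopping times, and $\xi_j$ is $\mathcal F_{\tau_j}$-measurable. Injection $j$ is made when $\tau_j<\infty$, in which case we require $\tau_j\le\rho$ and $\tau_j<\zeta$. Sums over $j$ run over the injections made. The firm's liquidity and the investor's net gain are
$$
X_t=\sum_{\tau_j\le t}\xi_j\frac{S_t}{S_{\tau_j}},\qquad \Phi=X_\rho-\sum_j(\xi_j+\kappa).
$$
Given $Y>\kappa>0$ and $n\le\infty$, a strategy is *admissible* if it makes at most $n$ injections and $\sum_j(\xi_j+\kappa)\le Y$.

For $\alpha\in(0,1)$, let $\mathcal M_\alpha$ be the set of probability measures $\mathbb Q\ll\mathbb P$ with $d\mathbb Q/d\mathbb P\le1/\alpha$. Expected Shortfall has the two standard representations [FS, RU]
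$$
\mathrm{ES}_\alpha(\Phi)=\sup_{\mathbb Q\in\mathcal M_\alpha}\mathbb E_{\mathbb Q}[-\Phi]=\min_{w\in\mathbb R}\Big\{\frac1\alpha\mathbb E(w-\Phi)^+-w\Big\}.\tag{2}
$$
The investor minimises (2) over admissible strategies.

The dynamics and the controls follow [Mg], with the following differences. There the risk measure acts on the exit proceeds and the injections are valued separately, whereas here it acts on the net gain. Our investor starts with no stake, holds unused funds risklessly, receives the whole liquidity on exit, and pays no proportional cost.

## 3 Current Literature

Positions of negative coherent risk are known as good deals or as strong $\rho$-arbitrage. Cherny [Ch] characterises their absence by duality. For one-period markets, Herdegen and Khan [HK] show that Expected Shortfall admits no $\rho$-arbitrage exactly when some equivalent martingale measure has density of supremum norm less than $1/\alpha$. Armstrong and Brigo [AB] treat complete markets, and show that the Black–Scholes model admits such arbitrage at every level. General criteria under frictions appear in [LM, AM]. These works do not quantify the resources that the arbitrage requires.

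In frictionless markets, minimising the expected shortfall below a target with bounded losses is a Neyman–Pearson problem [FL]. That approach relies on dynamic hedging, which our investor cannot carry out. Guasoni and Mayerhofer [GM] measure how small proportional costs regularise a different ill-posed problem, that of maximising the expected return.

That fixed fees can be diluted by trading at a large scale underlies the arbitrage theory of [JKN]. In utility maximisation, a small fixed fee costs a fractional power of the fee [AMS]. Raising the stake after a loss is a classical gambling system; see [DS]. Verification theorems for games of impulse control and stopping are given in [Mg, CD].

### Contributions

To our knowledge, Theorems 5.1 and 5.2 are the first sharp asymptotics for the critical level under fixed costs, under a bound on the number of trades, or under irreversible investment. Their lower bounds hold for all adapted strategies, and explicit threshold strategies attain them asymptotically. Theorem 5.3 isolates the cost of having only one exit.

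## 4 Description of The Game

### Standing Assumptions

**A.1.** $\sigma>0$ and $\mu>h$.

**A.2.** $\int_{[-1,0)}z^2\,\Pi(dz)+\int_{(0,\infty)}z\,\Pi(dz)<\infty$.

### The Values and The Critical Level

The upper and lower values of the game between the investor and the market are
$$
\overline V(\alpha)=\inf_\Phi\sup_{\mathbb Q\in\mathcal M_\alpha}\mathbb E_{\mathbb Q}[-\Phi],\qquad
\underline V(\alpha)=\sup_{\mathbb Q\in\mathcal M_\alpha}\inf_\Phi\mathbb E_{\mathbb Q}[-\Phi],
$$
where $\Phi$ ranges over the gains of admissible strategies. Since $\Phi=0$ is attainable, $\underline V\le\overline V\le0$.

**Definition 4.1.** The *critical level* is
$$
\alpha^*=\inf_{\Phi}\ \inf_{w>0}\ \frac{\mathbb E(w-\Phi)^+}{w}.
$$

By (2), $\overline V(\alpha)<0$ if $\alpha>\alpha^*$, and $\overline V(\alpha)=0$ if $\alpha\le\alpha^*$. By scaling, $\alpha^*=\alpha^*(n,N)$ depends on $Y$ and $\kappa$ only through $N=\log(Y/\kappa)$.

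### The Dynamics of The Shortfall

Most of the analysis concerns the *fee-free problem*, in which $\kappa=0$ and the target $w$ equals $1$. Define the commitment, the shortfall and their ratio by
$$
C_t=1+\sum_{\tau_j\le t}\xi_j,\qquad D_t=C_t-X_t,\qquad R_t=D_t/C_t .
$$
All three equal $1$ before the first injection.

**Definition 4.2.** $\beta(n,N)$ is the infimum of $\mathbb E D_\rho^+$ over fee-free strategies with $C\le e^N$ and at most $n$ injections. If $n=\infty$, each strategy must make a bounded number of injections.

Exiting as soon as $D\le0$ can only lower $D_\rho^+$, so we always assume that this is done. Hence $R\in(0,1]$ before exit.

An injection that raises $C$ to $C'$ leaves $D$ unchanged and lowers $R$ to $R'=RC/C'$. Between injections, and apart from the ruin jump, $R$ has generator
$$
\begin{aligned}
\mathcal Lf(r)={}&\tfrac12\sigma^2x^2f''(r)-\mu xf'(r)+\int_{(-1,0)}\big[f(r-xz)-f(r)+xzf'(r)\big]\Pi(dz)\\
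&+\int_{(0,\infty)}\big[f(r-xz)-f(r)\big]\Pi(dz),\qquad x=1-r .
\end{aligned}\tag{3}
$$
Our test functions vanish on $(-\infty,0]$. On $[0,1]$ they are $C^1$, with a Lipschitz and piecewise $C^1$ derivative. Since $\sigma>0$, Itô's formula applies to them up to exit. Statements about $\mathcal Lf$ exclude the finitely many points where $f''$ is undefined. We apply optional stopping only to bounded processes.

### Notation

We write $\nu=\nu(n,N)=n\tanh(N/2n)$, with $\nu=N/2$ if $n=\infty$. This quantity increases in both arguments and is comparable to $\min(n,N)$. The symbol $\asymp$ denotes comparability up to constants. The letter $c$ denotes a positive constant that may change from line to line and does not depend on $n$ or $N$.

## 5 Statement of Main Results

**Theorem 5.1 (No ruin).** Suppose that $h=0$. As $\min(n,N)\to\infty$,
$$
\log\frac1{\alpha^*(n,N)}\sim\frac\mu\sigma\sqrt{3T\nu}.
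$$

**Theorem 5.2 (Risk of ruin).** Suppose that $h>0$ and $\Pi((0,\infty))=0$. As $\min(n,N)\to\infty$,
$$
\alpha^*(n,N)-\frac h\mu\sim\frac{4h(\mu-h)\sigma^2}{3\mu^3\,\nu}.
$$

**Remark 5.1.** In Theorem 5.1, upward jumps do not affect the leading order, although they raise the mean return. In Theorem 5.2 the horizon does not appear. For $n=\infty$ the correction there is of order $1/\log(Y/\kappa)$, which exceeds every power of the fee.

A *two-way strategy* may also choose $\xi_j<0$, provided that $X\ge0$. Every trade costs $\kappa$, and each strategy makes a bounded number of trades. We require $\xi_j+\kappa\le Y$ and $\sum_{i\le j}(\xi_i+\kappa)\le Y$ for all $j$. Let $\alpha^\circ(N)$ be the critical level for this class.

**Theorem 5.3 (Partial withdrawals).** Suppose that $h=0$. As $N\to\infty$,
$$
\log\frac1{\alpha^\circ(N)}\sim\frac\mu\sigma\sqrt{2TN}.
$$

For $n=\infty$, Theorem 5.1 gives $\sqrt{3TN/2}$ in place of $\sqrt{2TN}$. To leading order, having a single exit therefore costs one quarter of the logarithmic budget.

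**Corollary 5.1.** Suppose that $h=0$ and $n=\infty$. For all large $N$ we have $\alpha^\circ<\alpha^*$. For every $\alpha\in(\alpha^\circ,\alpha^*]$ we have $\underline V(\alpha)<0=\overline V(\alpha)$, so the game has no value.

## 6 The Problem without Ruin

### Heuristic Analysis

This paragraph explains the form of $\nu$ and is not used in the proofs. Suppose that the investor sets $R=e^{-s}a$, with $a$ small, and waits until $R$ reaches $0$ or $a$. Such a round removes a fraction $\gamma\approx\mu(1-e^{-s})a/\sigma^2$ of the expected shortfall. When paths are weighted by their shortfall, $R/\sigma$ resembles a three-dimensional Bessel process, and the round lasts on average $t\approx(1-e^{-2s})a^2/(3\sigma^2)$. Hence
$$
\gamma^2\approx3(\mu/\sigma)^2\,t\,\tanh(s/2).
$$
Over all rounds, the times add up to at most $T$ and the terms $\tanh(s/2)$ to at most $\nu$. The Cauchy–Schwarz inequality then suggests Theorem 5.1.

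### Preliminary Results

The following five lemmas do not require $h=0$.

**Lemma 6.1.** Put $n'=\min(n,\lfloor N^2\rfloor)$ and $N'=N-4\log N$. For large $N$,
$$
\beta(n,N)\le\alpha^*(n,N)\le(1-N^{-2})^{-1}\beta(n',N').
$$
Moreover $\nu(n',N')\sim\nu(n,N)$.

*Proof.* Take an admissible strategy and $w>0$. Let $\Phi^0$ be its gain before fees, and put $w'=w+\kappa$. If an injection is made, then $(w-\Phi)^+\ge(w'-\Phi^0)^+$. If none is made, then $\Phi=\Phi^0=0$. In both cases
$$
(w-\Phi)^+/w\ge(w'-\Phi^0)^+/w'.
$$
Dividing the injections by $w'$ gives a fee-free strategy with $C\le1+(Y-\kappa)/\kappa=e^N$. This proves the first inequality.

Conversely, multiply the injections of a fee-free strategy for $(n',N')$ by $\kappa N^4$. The outlay, including fees, is at most $\kappa N^4(e^{N'}-1)+\kappa N^2\le Y$. For $w=\kappa(N^4-N^2)$ we have $w-\Phi\le\kappa N^4D_\rho$. This proves the second inequality.

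Finally, concavity of $\tanh$ gives $\nu(n',N')\ge(N'/N)\,\nu(n',N)$. If $n'\ne n$, then $\nu(n',N)\sim N/2\ge\nu(n,N)$. The reverse bound follows from monotonicity. $\square$

Since $N^{-2}=o(1/\nu)$, it suffices to prove Theorems 5.1 and 5.2 with $\beta$ in place of $\alpha^*$.

**Lemma 6.2.** Let $F$ start at $0$, stay constant between injections, and increase at each injection by
$$
\Delta F=\frac{C'-C}{C'+C}=\frac{R-R'}{R+R'}.\tag{4}
$$
Then $F\le\nu$ for every strategy in Definition 4.2.

*Proof.* The increment equals $\tanh(\frac12\log(C'/C))$. There are at most $n$ increments, and the logarithms add up to at most $N$. If $n<\infty$, apply Jensen's inequality. If $n=\infty$, use $\tanh v\le v$. $\square$

**Lemma 6.3.** Let $\chi\in C^1[0,\infty)$ have a Lipschitz and piecewise $C^1$ derivative, with $|\chi'(u)|+u|\chi''(u)|\le c/(1+u)$. For $a\in(0,1)$ put
$$
f(r)=r\exp\big(a\chi(r/a)/\sigma^2\big),\qquad 0<r\le1 .
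$$
As $a\to0$, we have $f(r)/r\to1$ and $f'(r)\to1$ uniformly on $(0,1]$. Moreover, uniformly in $u\in(0,1)$,
$$
\mathcal Lf(au)=\chi'(u)+\tfrac12u\chi''(u)-\mu+o(1).\tag{5}
$$

*Proof.* The exponent is $O(a\log(1/a))$. Differentiation gives, uniformly in $r=au\in(0,1]$,
$$
f'(r)=1+o(1),\qquad \sigma^2f''(r)=2\chi'(u)+u\chi''(u)+o(1).
$$
In particular, $f''$ is bounded uniformly in $a$. For $r<a$ we have $x=1+O(a)$, so the first two terms of (3) give the right side of (5).

The first integrand in (3) is bounded in absolute value by $\min(cz^2,o(1)|z|)$. For $r<a$, the second is bounded by $2\min(a,z)$. Both integrals tend to zero by A.2 and dominated convergence. $\square$

The next lemma introduces the function behind both lower bounds.

**Lemma 6.4.** Fix $k>0$. For $\varepsilon>0$ put
$$
a=\frac{2\sigma^2\varepsilon}{k},\qquad \phi_\varepsilon(r)=-\varepsilon\big((1-r/a)^+\big)^2,\qquad f_\varepsilon(r)=r^+e^{\phi_\varepsilon(r)},\qquad \Lambda_\varepsilon=\frac{3k}{2a}=\frac{3k^2}{4\sigma^2\varepsilon}.
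$$
The following hold for all small $\varepsilon$.

(i) If $k>\mu$, then $\mathcal Lf_\varepsilon+\Lambda_\varepsilon f_\varepsilon\ge0$ on $(0,1]$.

(ii) If $k<\mu$, then $\mathcal Lf_\varepsilon+\Lambda_\varepsilon f_\varepsilon\le0$ on $(0,a)$.

(iii) For $0<r'\le r$,
$$
0\le\phi_\varepsilon(r)-\phi_\varepsilon(r')\le\varepsilon\,\frac{r-r'}{r+r'}\qquad\text{and}\qquad|\partial_\varepsilon\phi_\varepsilon(r)|\le1 .
$$

*Proof.* Apply Lemma 6.3 with $\chi(u)=-\frac k2((1-u)^+)^2$. On $(0,1)$ we have $\chi'+\frac12u\chi''=k(1-\frac32u)$. Hence $\mathcal Lf_\varepsilon+\Lambda_\varepsilon f_\varepsilon=k-\mu+o(1)$ on $(0,a)$. This proves (ii), and also (i) on $(0,a)$.

For $r>a$ we have $f_\varepsilon(r)=r$, and the first integral in (3) vanishes. Since $\min(r,z)\le(r/a)\min(a,z)$,
$$
\mathcal Lf_\varepsilon(r)+\Lambda_\varepsilon r\ge\frac ra\Big(\frac{3k}2-\mu-2\int_{(0,\infty)}\min(a,z)\,\Pi(dz)\Big).
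$$
The right side is nonnegative for small $a$, which completes (i).

For (iii), write $u=r/a$ and $u'=r'/a$. If $u\le1$, then
$$
(1-u')^2-(1-u)^2=(u-u')(2-u-u')\le\frac{u-u'}{u+u'},
$$
because $v(2-v)\le1$ for all $v$. For $u\ge1$, the function $\phi_\varepsilon$ is constant, while $(u-u')/(u+u')$ increases in $u$. Finally, $\partial_\varepsilon\phi_\varepsilon(r)=-(1-u^2)^+$. $\square$

We now turn to the strategies. Fix $s>0$ and put $b=e^{-s}$. A *round at scale $a$* starts with an injection that sets $R=ba$. It ends at the first time $\tau$ at which $R$ leaves $(0,a)$. In the next lemma the round starts at time $0$, the ruin jump is removed from (1), and the horizon is ignored. Then $\tau$ is finite because $\sigma>0$. The round multiplies $D^+$ by
$$
G=\frac{R_\tau^+}{ba}\in\{0\}\cup\Big[e^s,\frac1{ba}\Big].
$$

**Lemma 6.5.** Fix $\eta\in(0,1)$ and put
$$
p=(1-\eta)\frac{\mu(1-b)a}{\sigma^2s},\qquad\Lambda=(1-\eta)\frac{3\mu}{(1+b)a}.\tag{6}
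$$
The following hold as $a\to0$.

(a) $\mathbb E\,G^{1+p}\le1$ for all small $a$.

(b) There is a function $f$ as in Lemma 6.3 such that, for all small $a$, $\mathcal Lf+\Lambda f\le0$ on $(0,a)$ and $f(r)/r\ge f(ba)/(ba)$ on $[a,1]$.

(c) $\displaystyle\mathbb E\int_0^\tau D_t\,dt\le(1+o(1))\,\frac{(1-b^2)a^2}{3\sigma^2}\,D_0$.

*Proof.* Put $k=(1-\eta)\mu$.

(a) Take $\chi'(u)=k\min(1,1/u)$. By (5), $\mathcal Lf\le0$ on $(0,a)$, so $\mathbb Ef(R_\tau)\le f(ba)$. Since $1-b\le s$, for $u\ge1$ we have
$$
\chi(u)-\chi(b)=k(1-b+\log u)\ge k\,\frac{1-b}{s}\log\frac ub .
$$
Therefore $f(R_\tau)\ge f(ba)\,G^{1+p}$.

(b) Put $k'=(1-\eta/2)\mu$, and take $\chi'(u)=k'-2ku/(1+b)$ on $[0,1]$. Then $\chi(1)-\chi(b)=(k'-k)(1-b)>0$. Continue $\chi'$ linearly to zero on an interval $[1,1+\delta]$, and by zero afterwards. For small $\delta$ we have $\chi\ge\chi(b)$ on $[1,\infty)$. By (5), $\mathcal Lf+\Lambda f=k'-\mu+o(1)$ on $(0,a)$, which is negative for small $a$.

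(c) Take $\chi'=(1+\eta/2)\mu$ on $[0,1]$. Continue it in the same way, so that $\chi\le\chi(b)+(1+\eta)\mu(1-b)$ everywhere. The resulting function $g$ satisfies $\mathcal Lg\ge0$ on $(0,a)$. Hence
$$
g(ba)\le\mathbb Eg(R_\tau)\le g(ba)\,e^{(1+\eta)\mu(1-b)a/\sigma^2}\,\mathbb EG,
$$
and so $1-\mathbb EG\le(1+\eta)\mu(1-b)a/\sigma^2$. For the function $f$ of (b), Dynkin's formula gives
$$
\Lambda\,\mathbb E\int_0^\tau f(R_t)\,dt\le f(ba)-\mathbb Ef(R_\tau)\le f(ba)(1-\mathbb EG).
$$
Now $f(r)/r\to1$ uniformly and $D_t/D_0=R_t/(ba)$. We obtain (c) with an extra factor $(1+\eta)/(1-\eta)$. The quantities in (c) do not involve $\eta$, so we may let $\eta\downarrow0$. $\square$

### Round Strategies

For the upper bounds on $\beta$, it suffices to consider sequences along which $N/n$ has a limit in $[0,\infty]$. Fix $\eta\in(0,1)$. If the limit is finite and positive, let $s$ equal it. If it is $0$, fix $s$ sufficiently small, and if it is $\infty$, fix $s$ sufficiently large. Put $M=(1-\eta)\min(N,ns)$. In each case, eventually,
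$$
\frac Ms\tanh\frac s2\ge(1-\eta)^2\nu,\qquad M\asymp\nu .\tag{7}
$$

A *round strategy* plays successive rounds from time $0$. It exits when a round ends with $D\le0$, when a round ends with $D\ge e^M$, or at time $T$. In the second case we say that it *gives up*.

Every round that ends with $D>0$ multiplies $D$ by at least $e^s$. Hence there are at most $M/s+1$ injections. If all scales are at least $c/M$, then $C\le Me^M/(bc)$. For large $M$ these two bounds are at most $n$ and $e^N$, so the strategy is allowed in Definition 4.2.

### Proof of Theorem 5.1

*Step 1: lower bound on $\beta$.* Fix $k>\mu$ and take $\varepsilon=\frac{k}{2\sigma}\sqrt{3T/\nu}$. For any fee-free strategy put
$$
U_t=e^{\Lambda_\varepsilon t+\varepsilon F_t}\,C_tf_\varepsilon(R_t)=D_t^+\exp\big(\Lambda_\varepsilon t+\varepsilon F_t+\phi_\varepsilon(R_t)\big).
$$
This process starts from $1$. It has nonnegative drift between injections by Lemma 6.4(i). It does not decrease at an injection, by (4) and Lemma 6.4(iii). Since $\phi_\varepsilon\le0$ and $F\le\nu$,
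$$
1\le\mathbb EU_\rho\le e^{\Lambda_\varepsilon T+\varepsilon\nu}\,\mathbb ED_\rho^+=\exp\Big(\frac k\sigma\sqrt{3T\nu}\Big)\,\mathbb ED_\rho^+ .
$$
Thus $\log(1/\beta)\le(k/\sigma)\sqrt{3T\nu}$ for large $\nu$, and $k>\mu$ was arbitrary.

*Step 2: upper bound on $\beta$.* Use the round strategy with the constant scale $a\asymp M^{-1/2}$ for which $pM=\Lambda T$.

Ignore the horizon at first. By Lemma 6.5(a), the values of $(D^+)^{1+p}$ at the ends of rounds form a supermartingale. Therefore
$$
\mathbb E[D;\ \text{the strategy gives up}]\le e^{-pM}.
$$
With $f$ as in Lemma 6.5(b), the process $e^{\Lambda t}C_tf(R_t)$ has nonpositive drift within rounds and does not increase at injections. Therefore
$$
\mathbb E[D_T;\ \text{still playing at }T]\le2e^{-\Lambda T}.
$$
Together these give $\beta\le3e^{-\Lambda T}$. Since $(1-b)/(1+b)=\tanh(s/2)$, equations (6) and (7) give
$$
\Lambda T=\sqrt{pM\cdot\Lambda T}=(1-\eta)\frac\mu\sigma\sqrt{3T\,\frac Ms\tanh\frac s2}\ \ge\ (1-\eta)^2\frac\mu\sigma\sqrt{3T\nu}.
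$$
Letting $\eta\downarrow0$ completes the proof. $\square$

## 7 The Problem with Ruin

In this section $h>0$ and there are no upward jumps, so $D\ge0$ up to and including exit. The next identity shows that ruin acts as a running charge on the shortfall.

**Lemma 7.1.** Every fee-free strategy satisfies
$$
\mathbb ED_\rho=\frac h\mu+\Big(1-\frac h\mu\Big)\Gamma,\qquad\text{where}\quad\Gamma=\mathbb E\Big[h\int_0^{\rho\wedge\zeta}D_t\,dt+D_\rho1_{\{\rho<\zeta\}}\Big].
$$

*Proof.* Put $H_t=(h/\mu)D_t$ for $t<\zeta$, and $H_\zeta=D_\zeta=C_\zeta$. Injections leave $H$ unchanged. Its drift, including the compensator of the ruin jump, is
$$
-hX+h\Big(C-\frac h\mu D\Big)=h\Big(1-\frac h\mu\Big)D .
$$
Apply optional stopping at $\rho\wedge\zeta$, and use $D_\rho=H_{\rho\wedge\zeta}+(1-h/\mu)D_\rho1_{\{\rho<\zeta\}}$. $\square$

### Proof of Theorem 5.2

By Lemmas 6.1 and 7.1, it suffices to show that
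$$
\inf\Gamma\sim\frac{4h\sigma^2}{3\mu^2\nu}.\tag{8}
$$
In contrast to Sec. 6, the scale must now grow as the resources are used up.

*Step 1: lower bound.* Fix $k>\mu$ and $\eta>0$. For any fee-free strategy put
$$
A=\frac{h}{3k^2/(4\sigma^2)+\eta},\qquad\varepsilon_t=\frac1{(1+2\eta)\nu-(1+\eta)F_t},\qquad U_t=A\,\varepsilon_t\,C_tf_{\varepsilon_t}(R_t)\,1_{\{t<\zeta\}}.
$$
By Lemma 6.2, $0<\varepsilon_t\le1/(\eta\nu)$. Hence $\varepsilon_t$ is uniformly small for large $\nu$.

Between injections $\varepsilon_t$ is constant. By Lemma 6.4(i) and $f_\varepsilon(r)\le r$, the drift of $U$ before ruin is at least
$$
-A\varepsilon_t(\Lambda_{\varepsilon_t}+h)D_t\ge-hD_t .
$$

Suppose that an injection changes $\varepsilon$ to $\varepsilon'$. Then $\varepsilon'-\varepsilon=(1+\eta)\varepsilon\varepsilon'\Delta F$, and
$$
\log(\varepsilon'/\varepsilon)\ge1-\varepsilon/\varepsilon'=(1+\eta)\varepsilon\Delta F.
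$$
By Lemma 6.4(iii), the change in $\log U$ is
$$
\log\frac{\varepsilon'}{\varepsilon}+\phi_{\varepsilon'}(R')-\phi_\varepsilon(R)\ \ge\ \eta\varepsilon\Delta F-(\varepsilon'-\varepsilon)=\varepsilon\Delta F\big(\eta-(1+\eta)\varepsilon'\big)\ \ge\ 0 .
$$

So $U_t+h\int_0^{t\wedge\zeta}D_v\,dv$ is a submartingale up to $\rho$. Also $U_\rho\le D_\rho1_{\{\rho<\zeta\}}$, because $A\varepsilon_\rho\le1$. Hence $\Gamma$ is at least the initial value $A/((1+2\eta)\nu)$. Letting $k\downarrow\mu$ and $\eta\downarrow0$ gives the lower bound in (8).

*Step 2: the strategy.* We define a round strategy for the dynamics without the ruin jump, and follow it until ruin. Ruin can only decrease the expression inside $\Gamma$, so we ignore it in the estimates.

For a round that starts with shortfall $D<e^M$, put $y=M+M^{1/4}-\log D$. Play the round at the scale for which $p=(2+\eta)/y$ in (6), namely
$$
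a=\frac{(2+\eta)\,\sigma^2s}{(1-\eta)\,\mu(1-b)\,y}.\tag{9}
$$
Since $M^{1/4}<y\le2M$, all scales lie between constant multiples of $M^{-1}$ and $M^{-1/4}$.

If the round ends with $G>0$, the new value of $y$ is $y'=y-\log G$. Here $\log G\le\log(1/(ba))=O(\log y)$, so $y'\ge2y/(2+\eta)$ for large $M$. Consequently
$$
(y/y')^2=\big(1+(\log G)/y'\big)^2\le G^{2/y'}\le G^p.\tag{10}
$$
In particular $y/y'<G$. The next starting level $ba\,y/y'$ is therefore below the current level $baG$, and it can be reached by an injection.

By (10) and Lemma 6.5(a), the values of $D/y^2$ at the ends of rounds form a supermartingale. Here we set $D/y^2=0$ when $D=0$. The initial value is at most $M^{-2}$.

*Step 3: upper bound.* There are three contributions to $\Gamma$.

The first is the running charge. By Lemma 6.5(c) and (9), the conditional expectation of $\int D\,dt$ over one round is at most
$$
(1+o(1))\,\frac{(2+\eta)^2\sigma^2s^2}{3(1-\eta)^2\mu^2\tanh(s/2)}\cdot\frac D{y^2},
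$$
uniformly over the rounds, where $D$ and $y$ are taken at the start of the round. There are at most $M/s+1$ rounds. By the supermartingale property and (7),
$$
h\,\mathbb E\int_0^\rho D_t\,dt\le(1+o(1))\,\frac{(2+\eta)^2h\sigma^2}{3(1-\eta)^4\mu^2\nu}.
$$

The second comes from giving up. This happens with $0<y\le M^{1/4}$, so its contribution is at most $M^{1/2}M^{-2}=o(1/\nu)$.

The third comes from reaching the horizon. Apply Lemma 6.4 with $k=\mu/2$, choosing $\varepsilon\asymp M^{-1/4}$ so that the corresponding $a$ exceeds every scale (9). By parts (ii) and (iii), $e^{\Lambda_\varepsilon t}C_tf_\varepsilon(R_t)$ is a supermartingale. This contribution is therefore at most $2\exp(-cM^{1/4}T)=o(1/\nu)$.

Letting $\eta\downarrow0$ proves (8). $\square$

## 8 Partial Withdrawals and The Value of The Game

In this section $h=0$.

### Proof of Theorem 5.3

The proof of Lemma 6.1 applies to two-way strategies. For the lower bound we may therefore consider fee-free strategies with $C\le e^N$. For the upper bound it suffices to construct a fee-free strategy with at most $N^2$ trades and $0<C\le e^{N'}/2$. After scaling, its single injections are at most $Y/2$.

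Trades leave $D$ unchanged. While $D>0$, put $\pi=X/D$. For $q=1+\varepsilon\in[1,2]$, the drift of $(D^+)^q$ is $qD^qg(\pi)$, where
$$
g(\pi)=\tfrac12\varepsilon\sigma^2\pi^2-\mu\pi+I_-(\pi)-I_+(\pi)
$$
and
$$
I_-=\frac1q\int_{(-1,0)}\big[(1-\pi z)^q-1+q\pi z\big]\Pi(dz),\qquad I_+=\frac1q\int_{(0,\infty)}\big[1-((1-\pi z)^+)^q\big]\Pi(dz).
$$
Both integrals are nonnegative. Fix $\eta\in(0,1)$.

*Step 1: lower bound.* By A.2, there is a constant $c_\eta$ such that
$$
I_+\le\int_{(0,\infty)}\min(1,\pi z)\,\Pi(dz)\le\eta\pi+c_\eta .
$$
Minimising over $\pi$ gives $g\ge-K$, where $K=(\mu+\eta)^2/(2\varepsilon\sigma^2)+c_\eta$. So $e^{qKt}(D_t^+)^q$ is a submartingale. Since $D\le e^N$,
$$
\mathbb ED_\rho^+\ge e^{-\varepsilon N}\,\mathbb E(D_\rho^+)^q\ge e^{-\varepsilon N-qKT}.
$$
For $\varepsilon=\frac{\mu+\eta}\sigma\sqrt{T/(2N)}$, we have $\varepsilon N+qKT\sim\frac{\mu+\eta}\sigma\sqrt{2TN}$.

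*Step 2: upper bound.* Set $\pi=\bar\pi$ at time $0$, and reset it to $\bar\pi$ whenever it leaves $((1-\eta)\bar\pi,(1+\eta)\bar\pi)$. The level $\bar\pi\asymp\sqrt N$ is chosen below. Put $M=(1-\eta)N$. Exit when $D\le0$, when $D\ge e^M$, at time $T$, or when a trade is due and $\lfloor N^2\rfloor$ trades have already been made. Then $0<C\le(1+\bar\pi)e^M\le e^{N'}/2$ for large $N$.

Taking $\varepsilon=0$ shows that $e^{(1-\eta)\mu\bar\pi t}D_t^+$ is a supermartingale. Next take
$$
\varepsilon=\frac{2(1-\eta)\mu}{(1+\eta)\sigma^2\bar\pi}.
$$
The first two terms of $g$ then add up to at most $-\eta\mu\pi$. Moreover
$$
\frac{I_-}{\pi}\le\int_{(-1,0)}|z|\min\big(\varepsilon\pi|z|,\ (1+\pi)^\varepsilon-1\big)\,\Pi(dz).
$$
This tends to zero, because $\varepsilon\pi$ is bounded and $(1+\pi)^\varepsilon\to1$. So $(D^+)^{1+\varepsilon}$ is also a supermartingale for large $N$.

Exits with $D\ge e^M$ or at time $T$ therefore contribute at most $e^{-\varepsilon M}+e^{-(1-\eta)\mu\bar\pi T}$ to $\mathbb ED_\rho^+$. Choose $\bar\pi$ to make the two exponents equal. Their common magnitude is
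$$
\frac\mu\sigma\sqrt{2TN\,\frac{(1-\eta)^3}{1+\eta}}.
$$

It remains to bound the cost of running out of trades. After a reset, $\pi$ stays in its band while the relative change in $S$ is at most $c/\bar\pi$. Jumps larger than $1$ have finite intensity, and Doob's inequality applies once they are removed. Hence there is $c'>0$ such that each waiting time exceeds $c'/\bar\pi^2$ with conditional probability at least $1/2$.

Only $O(N)$ waiting times of that length fit into $[0,T]$. By the Azuma–Hoeffding inequality, the trades run out with probability at most $e^{-cN^2}$. This is negligible, since $D\le e^N$. Letting $\eta\downarrow0$ in both steps completes the proof. $\square$

### Proof of Corollary 5.1

Theorems 5.1 and 5.3 give $\alpha^\circ<\alpha^*<1$ for large $N$. Let $\alpha\in(\alpha^\circ,\alpha^*]$, so that $\overline V(\alpha)=0$.

Since $\alpha>\alpha^\circ$, there is a two-way strategy, with at most $m$ trades say, whose gain satisfies $\mathrm{ES}_\alpha(\Phi)=-\delta<0$. Match its sales to its purchases in the order of purchase. For $v\in(0,1)$, let $\rho_{j,v}$ be the first time by which a fraction $v$ of purchase $j$ has been sold. If trade $j$ is not a purchase, put $\rho_{j,v}=T$. These are stopping times, and dropping the fees on withdrawals gives
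$$
\Phi\le\sum_{j\le m}\int_0^1\Phi_{j,v}\,dv,\qquad\Phi_{j,v}=1_{\{\tau_j<\infty,\ \xi_j>0\}}\Big(\xi_j\frac{S_{\rho_{j,v}}}{S_{\tau_j}}-\xi_j-\kappa\Big).
$$
Each $\Phi_{j,v}$ is the gain of an admissible strategy with at most one injection.

Every $\mathbb Q\in\mathcal M_\alpha$ satisfies $\mathbb E_{\mathbb Q}\Phi\ge\delta$. Hence $\mathbb E_{\mathbb Q}\Phi_{j,v}\ge\delta/m$ for some $j$ and $v$. It follows that $\underline V(\alpha)\le-\delta/m$. $\square$

## 9 Examples

**Example 9.1 (Unlimited funds).** Suppose that there are no upward jumps, and allow every strategy whose total outlay is bounded by some constant. Letting $N\to\infty$ in Theorems 5.1 and 5.2 shows that the critical level is $h/\mu$, whatever the fee and the horizon.

For $\alpha\le h/\mu$ the minimal risk is zero. For $\alpha>h/\mu$ it is $-\infty$, because multiplying the injections by $\lambda\ge1$ gives a gain of at least $\lambda\Phi$. Without a budget, the problem is therefore well posed at some level only if the firm can be ruined outright.

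**Example 9.2 (Resources needed).** Let $S$ be a geometric Brownian motion and let $\alpha\downarrow0$. With no bound on the number of injections, the threshold budget for negative risk satisfies
$$
\log\frac Y\kappa\sim\frac{2\sigma^2}{3\mu^2T}\log^2\frac1\alpha .
$$
If the budget may be chosen freely, the least number of injections needed satisfies
$$
n\sim\frac{\sigma^2}{3\mu^2T}\log^2\frac1\alpha .
$$
Both statements follow from Theorem 5.1 and the monotonicity of $\alpha^*$. They are asymptotic, and we do not claim numerical accuracy at conventional levels.

**Example 9.3 (Doubling).** Let $h=0$ and $Y/\kappa=2^n$. Then $\nu=n/3$, and Theorem 5.1 reads
$$
\log(1/\alpha^*)\sim(\mu/\sigma)\sqrt{nT}.
$$
The round strategies that approach this exponent have $s=\log2$. They restore the position each time the shortfall has doubled. For these resources, no adapted strategy improves on doubling to leading order.
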